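# A Multi-class Margin Bound with an Exact Many-class Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen the generalization bound of Zhai, Xia and Wang for $K$-class voting classifiers over a base class $\mathcal H$ in two ways: (i) margins are measured after a rescaling of the votes, which lowers the required sample size from order at least $K^2\ln|\mathcal H|$ to order $K\ln K\ln|\mathcal H|$ when votes and margins are of order $1/K$; (ii) in the limit of many classes and small margins, the new bound is *exact*, leading constant included, at every fixed error level between 0 and 1. The bound contains the optimal binary bound of Larsen and Schalburg and extends to infinite base classes. A matching construction shows that the factor $\ln K$ is necessary.

**Categories and Subject Descriptors**

I.2 [**Artificial Intelligence**]: Learning

**Keywords**

Multi-class classification; boosting; margin theory; generalization bounds

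## 1. INTRODUCTION

A boosted classifier predicts by a weighted vote, and margin theory [15] bounds its error in terms of how decisively the correct labels win on the training data. With two classes, a close vote is a split near one half. With many classes and very weak base classifiers, even the winning label may receive a tiny share. A good multi-class bound should distinguish these situations.

Existing margin bounds fall into two groups. The first treats binary classification. The bounds in [2, 5, 15, 16] were improved by Larsen and Schalburg [14], whose result for finite base classes matches the lower bounds of [6, 7] up to a constant factor. Høgsgaard [8] obtained the corresponding rate for VC classes when the empirical margin loss is zero.

The second group treats plurality votes [1, 15, 17]. Our starting point is Theorem 2 of Zhai, Xia and Wang [17]. If $\theta>8/|\mathcal H|$ is the average of the bottom $n'$ of the $n$ training margins, it bounds the error, with probability $1-\delta$, by

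$$D^{-1}\Big(\frac{n'-1}{n},\frac un\Big)+O\Big(\frac{K\ln|\mathcal H|}{n}\Big),\qquad u=\frac8{\theta^2}\ln\frac{2n^2}{\ln|\mathcal H|}\ln(2|\mathcal H|)+\ln\frac{|\mathcal H|}{\delta}.\tag{1}$$

Here $D^{-1}$ inverts the binary K-L divergence in its second argument. Bounds of this type have two weaknesses: (i) they see only the difference of the two leading votes, so they treat $0.51$ against $0.49$ like $0.04$ against $0.02$; and (ii) lower bounds that match up to constants do not tell us whether the curve $D^{-1}$ is ever attained.

In this paper we apply a function that behaves like $\sqrt{2p/\ln(1/p)}$ to each vote $p$ before taking the margin. For this scaled margin, the term $u$ becomes

$$(1+\eta)\Big(\frac{\ln|\mathcal H|}{\theta^2}+\ln\frac1\delta\Big),$$

with $\eta$ arbitrarily small, and the additive term disappears. Translated back to ordinary margins, the result recovers [14] for every $K$ and gains a factor of order $K/\ln K$ when the votes are spread out. We then construct problems on which it is attained.

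Several ingredients are borrowed. Approximating a vote by a random committee is due to Schapire et al. [15], and the PAC-Bayesian version to Langford et al. [13]. Koltchinskii and Panchenko [11] showed, for two classes, that voters of small variance permit smaller committees. The scale $\sqrt{p\ln(1/p)}$ is familiar from estimating distributions in the maximum norm [12]. Larsen and Schalburg [14] exploited the cancellation between approximation errors on the sample and on the distribution. They used Rademacher complexity, whereas we use a chain of committees that rarely overrule one another. Our lower bound uses random base classes and undersampled regions, as in [6, 7], and lets wrong labels index candidate error sets, as in [4].

## 2. SCALED MARGIN BOUNDS

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$. A probability distribution $\alpha$ on the base class $\mathcal H$ defines the votes $f(x,y)=\Pr_{h\sim\alpha}[h(x)=y]$. We write $\mathcal C(\mathcal H)$ for the set of these functions, and

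$$\mathcal M(f,x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad \mathrm{err}(f)=\Pr_{\mathcal D}[\mathcal M(f,x,y)\le0].$$

Fix a prior $\pi$ on $\mathcal H$ before seeing the data, and put $\Gamma(f)=\max\{\mathrm{KL}(\alpha\|\pi),\ln2\}$. The class may be infinite, provided $(h,x)\mapsto h(x)$ is measurable. If $2\le|\mathcal H|<\infty$, the uniform prior gives $\Gamma(f)\le\ln|\mathcal H|$. We use the divergences

$$D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},\qquad d(a,b)=a\ln\frac ab-a+b.$$

For an integer $\lambda\ge6$, define the **scaled margin** by

$$\mathcal M^\lambda(f,x,y)=\Phi(f(x,y))-\max_{y'\ne y}\Phi(f(x,y')),\qquad \Phi(p)=\sqrt{\frac{2p}{\lambda+\ln(1/p)}},\tag{2}$$

with $\Phi(0)=0$. Writing $L(p)=\lambda+\ln(1/p)$, we have

$$\Phi'(p)=\frac{1+1/L(p)}{\sqrt{2pL(p)}}.\tag{3}$$

Thus $\Phi$ is strictly increasing, and the two margins always have the same sign.

### 2.1 Part I: Bounding the Generalization Error

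**THEOREM 1.** *For every $\eta\in(0,1/2]$ there is a constant $C=C(\eta)$ such that the following holds with probability at least $1-\delta$ over $\mathcal S$. Take any $f\in\mathcal C(\mathcal H)$, any $\theta>0$, any $0\le\tau<\epsilon<1$, and any integer $\lambda\ge C\ln\frac1{\epsilon(1-\epsilon)}$. If at most $\tau n$ training examples have $\mathcal M^\lambda<\theta$, and $\mathrm{err}(f)\ge\epsilon$, then*

$$n\,D(\tau\|\epsilon)\le(1+\eta)\Big(\frac{\Gamma(f)}{\theta^2}+\ln\frac1\delta\Big).\tag{4}$$

To compare this with (1), let $\theta>0$ be the average of the bottom $n'$ scaled margins, and let $u$ be the right side of (4). At most $n'-1$ examples lie below this average. Hence $\mathrm{err}(f)<\epsilon$ for every $\epsilon>D^{-1}(\frac{n'-1}n,\frac un)$ that meets the condition on $\lambda$.

The theorem also sharpens the bound for ordinary margins.

**COROLLARY 1.** *There is a universal constant $C_0$ such that, with probability at least $1-\delta$, the following holds for all $f\in\mathcal C(\mathcal H)$, $0<\theta\le c\le1$ and $0\le\tau<\epsilon<1$. Suppose that on all but at most $\tau n$ training examples, $\mathcal M\ge\theta$ and every wrong label has vote at most $c-\theta$. If $\mathrm{err}(f)\ge\epsilon$, then*

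$$n\,D(\tau\|\epsilon)\le C_0\Big(\frac{c\,\Gamma(f)}{\theta^2}\ln\frac1{c\,\epsilon(1-\epsilon)}+\ln\frac1\delta\Big).\tag{5}$$

Indeed, $pL(p)$ is increasing, so (3) gives $\Phi'\ge(2cL(c))^{-1/2}$ on $(0,c]$. The examples in question therefore have scaled margin at least $\theta/\sqrt{2cL(c)}$. Now apply Theorem 1 with $\eta=1/2$ and the smallest admissible $\lambda$.

### 2.2 Part II: Attaining the Bound

The next theorem is stated for the raw votes, so it limits what any rescaling can achieve.

**THEOREM 2.** *For every $\eta\in(0,1/2]$ there is a constant $C'=C'(\eta)$ with the following property. Let*

$$0<q<p\le\min\{2q,1/C'\},\quad K\ge3/q,\quad 0\le\tau<\epsilon\le1-\eta,\quad 0<\delta\le1/8,$$

*and let $H$ be an integer with $\ln H\ge C'\ln\frac{\ln(e/\epsilon)}{p-q}$. Suppose that*

$$n\,D(\tau\|\epsilon)\le(1-\eta)\Big(\frac{\ln H}{d(p,q)}\ln\frac1{p\epsilon}+\ln\frac1\delta\Big).\tag{6}$$

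*Then there is a $K$-class problem with $|\mathcal H|\le H$ in which, with probability greater than $\delta$, some $f\in\mathcal C(\mathcal H)$ satisfies both of the following:*

*(i) $\Pr_{\mathcal D}[\mathcal M(f,x,y)<0]\ge\epsilon$;*

*(ii) on all but at most $\tau n$ training examples, the correct label has vote at least $p$ and every wrong label has vote at most $q$.*

For $p=c$ and $q=c-\theta\ge c/2$ we have $d(p,q)\le\theta^2/c$. So within the range of Theorem 2, the bound (5) is tight up to a constant in all its parameters.

For the scaled margin, the constants match too. Given $K,H,\lambda,\theta,\tau,\epsilon,\delta$, call $n$ *sufficient* if every $K$-class problem with $|\mathcal H|\le H$ has this property: with probability at least $1-\delta$, every $f$ with at most $\tau n$ scaled training margins below $\theta$ has $\mathrm{err}(f)<\epsilon$.

**THEOREM 3.** *Fix $\epsilon,\eta\in(0,1)$. Let $K,\lambda\to\infty$ and $\theta\to0$, with $\lambda=o(\ln\min\{K,1/\theta\})$ and $\ln(1/\theta)=o(\ln H)$. Put*

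$$n^*=\frac{\theta^{-2}\ln H+\ln(1/\delta)}{D(\tau\|\epsilon)}.$$

*Then eventually, for all $\tau\in[0,\epsilon)$ and $\delta\le1/8$, every $n>(1+\eta)n^*$ is sufficient and no $n\le(1-\eta)n^*$ is sufficient.*

In particular, suppose that $\tau$ and $\delta$ are fixed and $\ln H/(n\theta^2)\to r\in(0,\infty)$. Then the worst-case error converges to exactly $D^{-1}(\tau,r)$.

## 3. COMPARISONS

### 3.1 Arbitrary Votes

When $c=1$, the condition on wrong labels in Corollary 1 is automatic. Put $a=\ln|\mathcal H|/(\theta^2n)\le1/e$ and $b=\ln(e/\delta)/n$. Then (5) implies

$$\mathrm{err}(f)\le\tau+O\Big(\sqrt{\tau\,(a\ln(e/\tau)+b)}+a\ln(1/a)+b\Big).$$

This is the bound of [14], now for any number of classes.

To check it, let $g$ be a large constant multiple of the expression inside $O(\cdot)$, and set $\epsilon=\tau+g$. If $\epsilon>1-g$, the claim is trivial. Otherwise, for $\epsilon\le1/2$ use $D(\tau\|\epsilon)\ge g^2/(2\epsilon)$ and $\epsilon\ge\max\{\tau,a\}$. For $\epsilon>1/2$ use $D(\tau\|\epsilon)\ge g^2/(4(1-\epsilon))$ and $(1-\epsilon)\ln\frac2{1-\epsilon}\le1$. In both cases (5) fails, so $\mathrm{err}(f)<\epsilon$.

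### 3.2 Very Weak Base Classifiers

Table 1 shows the gain when the votes are spread over the classes.

**Table 1: Complexity terms up to constants, for $\epsilon\le1/2$. The last column fixes $\tau,\epsilon,\delta$ and takes $\theta$ and $c$ of order $1/K$.**

| Bound | Complexity term | Sample size |
|---|---|---|
| Zhai et al. [17] | $\theta^{-2}\ln n\,\ln H$ | at least $K^2\ln K\ln H$ |
| Rate of [14], applied to $K$ classes | $\theta^{-2}\ln(1/\epsilon)\ln H$ | $K^2\ln H$ |
| Corollary 1 | $c\,\theta^{-2}\ln(1/(c\epsilon))\ln H$ | $K\ln K\ln H$ |
| Theorem 2 (lower bound) | $c\,\theta^{-2}\ln(1/(c\epsilon))\ln H$ | $K\ln K\ln H$ |

For small trees, such as those used in [17], a small $c$ is automatic on balanced data with many classes. Suppose that each tree has at most $T$ leaves and each class has at most $2n/K$ training examples. Each tree is then correct on at most $2Tn/K$ examples, so $f(x_i,y_i)$ averages at most $2T/K$.

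By Markov's inequality, at most $\tau_0n$ examples have $f(x_i,y_i)>c$, where $c=2T/(\tau_0K)$. If $c\le1$, Corollary 1 applies to every $f$ whose bottom $n'$ ordinary margins have average $\theta>0$, with $\tau=(n'-1)/n+\tau_0$. For fixed $T$, $\tau_0$ and $\epsilon$, the complexity term is smaller than the binary rate by a factor of order $K/\ln K$.

## 4. CONCLUSION AND FUTURE WORKS

Rescaling the votes gives a multi-class margin bound that contains the optimal binary bound and improves on it by an unbounded factor for spread-out votes. In the many-class limit, it gives the exact worst-case error curve.

The constants $C$ and $C'$ are large, so the exactness is an asymptotic statement. Theorem 3 concerns the fraction of margins below $\theta$. It settles the average of the bottom $n'$ margins for $n'=1$, and the exact curve for larger $n'$ remains open. Our lower bound also uses a worst-case base class and vote, and it would be useful to know whether the output of DMCBoost [17] on trees avoids the factor $\ln K$.

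## APPENDIX

We use the standard facts

$$D(a\|b)=\int_a^b\frac{u-a}{u(1-u)}\,du,\qquad d(a,b)=\int_a^b\frac{u-a}{u}\,du,\tag{7}$$

$$\frac{(a-b)^2}{2\max\{a,b\}}\le d(a,b)\le D(a\|b)\le\frac{(a-b)^2}{b(1-b)},\tag{8}$$

and $(\sqrt a-\sqrt b)^2\le d(a,b)\le(a-b)^2/(2\min\{a,b\})$.

## A. PROOF OF THEOREM 1

PROOF. Let $\beta\le1/10$ be the reciprocal of an integer, chosen small in terms of $\eta$. The constant $C$ is then chosen large in terms of $\beta$. In particular, $\lambda\ge4/\beta$. Write $P$ for probability under $\mathcal D$ and $\hat P$ for frequency in $\mathcal S$.

**(i) Fluctuations of one scaled vote.** Let $N\hat p\sim\mathrm{Bin}(N,p)$ and $a>0$. We claim that

$$\begin{aligned}\Pr[\Phi(\hat p)\ge\Phi(p)+a]&\le(pe^{-\lambda})^{Na^2/(1+\beta)^2},\\ \Pr[\Phi(\hat p)\le\Phi(p)-a]&\le(pe^{-\lambda})^{Na^2/3}.\end{aligned}\tag{9}$$

Assume $p>0$, since otherwise $\hat p=0$. Integrating (3) gives, for $0\le s<u\le1$,

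$$L(u)\,(\Phi(u)-\Phi(s))^2\le2(1+1/\lambda)^2(\sqrt u-\sqrt s)^2.\tag{10}$$

For $u>p$ we have $d(u,p)=\int_p^u\ln(s/p)\,ds$. The inequality $\ln(s/p)\ge2(1-\sqrt{p/s})$ and the concavity of the logarithm give, respectively,

$$d(u,p)\ge2(\sqrt u-\sqrt p)^2,\qquad d(u,p)\ge\tfrac12(u-p)\ln\tfrac up\ge\tfrac12(\sqrt u-\sqrt p)^2\ln\tfrac up.$$

Since $L(p)\le L(u)(1+\ln(u/p)/\lambda)$, it follows from (10) that

$$L(p)(\Phi(u)-\Phi(p))^2\le(1+1/\lambda)^2(1+4/\lambda)\,d(u,p)\le(1+\beta)^2d(u,p).$$

For $u<p$, (10) directly gives $L(p)(\Phi(p)-\Phi(u))^2\le3d(u,p)$. By the Chernoff bound, the tail of $\hat p$ beyond $u$ has probability at most $e^{-Nd(u,p)}$. As $e^{-L(p)}=pe^{-\lambda}$, this proves (9).

**(ii) A chain of committees.** Given an integer $N\ge1$, set

$$\sigma=N^{-1/2},\qquad\theta'=(1+6\beta)\sigma,\qquad w_j=3^{-j}\beta\sigma.$$

Draw independent committees from $\alpha$, with replacement, of sizes $N_0=N$ and $N_j=12j\,9^jN/\beta^2$ for $j\ge1$. For an example $z$, let $M(z)$ be the scaled margin of $f$, and let $M_j(z)$ be that of the unweighted vote of committee $j$.

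Call committee 0 *accurate at $z$* if

$$M(z)-(1+2\beta)\sigma<M_0(z)<M(z)+2\beta\sigma.$$

This can fail only if one of the following happens to the scaled votes:

- the correct label moves by at least $\beta\sigma$;
- a fixed leading wrong label of $f$ drops by at least $\beta\sigma$;
- some label rises by at least $(1+\beta)\sigma$.

The votes sum to one, so (9) and a union bound show that the last event has probability at most $e^{-\lambda}$. The total failure probability is therefore at most $4e^{-\lambda\beta^2/3}$.

For $j\ge1$, call committee $j$ accurate at $z$ if $|M_j(z)-M(z)|\le w_j$. Since $N_j(w_j/2)^2/3=j$, summing (9) over all labels bounds its failure probability by $2e^{-j\lambda}$.

Define $A_0=\{z:M_0(z)\le3\beta\sigma\}$. For $j\ge1$, define

$$A_j=\big(A_{j-1}\cup\{M_j\le2w_j\}\big)\setminus\{M_j\ge\theta'-2w_j\}.$$

Suppose that committees $j-1$ and $j$ are both accurate at $z$. If $M_j(z)\le2w_j$, then $M(z)\le w_{j-1}$, which forces $z\in A_{j-1}$. If $M_j(z)\ge\theta'-2w_j$, then $M(z)\ge\theta'-w_{j-1}$, which forces $z\notin A_{j-1}$. Both implications also hold for $j=1$, by the choice of $A_0$ and $\theta'$. Thus the membership of $z$ does not change at step $j$.

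Put $v=\epsilon(1-\epsilon)\le1/4$. Because $\lambda\ge C\ln(1/v)$, every $z$ satisfies

$$\Pr[z\in A_j\triangle A_{j-1}]\le6e^{-j\lambda\beta^2/3}\le v\kappa^j,\tag{11}$$

where $\kappa>0$ can be made as small as we wish by increasing $C$.

**(iii) One event for all parameters.** Let $E$ be a set of examples determined by $m$ base classifiers. For fixed classifiers, $X=nD(\hat P(E)\|P(E))$ satisfies $\Pr[X\ge s]\le2e^{-s}$. Hence $\mathbb E_{\mathcal S}\,e^{(1-\beta)X}\le2/\beta$.

Average this over $\pi^m$ and apply Markov's inequality. Then use the change of measure inequality $\mathbb E_QY\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^Y$ and the joint convexity of $D$. With probability at least $1-\delta'$, every $\alpha$ satisfies

$$(1-\beta)\,n\,D\big(\mathbb E_{\alpha^m}\hat P(E)\,\big\|\,\mathbb E_{\alpha^m}P(E)\big)\le m\,\mathrm{KL}(\alpha\|\pi)+\ln\frac2{\beta\delta'}.\tag{12}$$

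The sets $A_0$, $A_j\setminus A_{j-1}$ and $A_{j-1}\setminus A_j$ depend only on $N$, $\lambda$ and the committees. Apply (12) to each of them, for all $N$ and $\lambda$, with $\delta'=2^{-j}\delta/(12N^2\lambda^2)$. These probabilities sum to less than $\delta$. From now on assume that all these inequalities hold.

Given $f,\theta,\tau,\epsilon,\lambda$ as in the theorem, choose $N=\lceil(1+6\beta)^2/\theta^2\rceil$, so that $\theta'\le\theta$. Put

$$t=\frac{N\Gamma(f)+\ln\big(24N^2\lambda^2/(\beta\delta)\big)}{(1-\beta)n}.$$

The divergence in (12) is at most $t$ for $A_0$. For the two sets at step $j$ it is at most $20^{j+1}t/\beta^2$, because $\Gamma(f)\ge\ln2$ and $j+\sum_{i\le j}N_i\le20^{j+1}N/\beta^2$.

**(iv) Summing the chain.** Let $\hat Q_j=\mathbb E\hat P(A_j)$ and $Q_j=\mathbb EP(A_j)$, with expectations over the committees. By (11), both sequences converge. For $j\ge1$, accuracy of committee $j$ puts $z$ in $A_j$ when $M(z)\le0$, and outside $A_j$ when $M(z)\ge\theta$. The limits therefore satisfy $\hat Q_\infty\le\tau$ and $Q_\infty\ge\epsilon$.

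Set $\hat\Delta=\hat Q_0-\hat Q_\infty$ and $\Delta=Q_0-Q_\infty$. For small enough $\kappa$, (11) gives

$$|\hat\Delta|,\ |\Delta|\le\beta^2v.$$

Each of the two sets at step $j$ has expected mass at most $v\kappa^j$ under both $P$ and $\hat P$. So (8) and part (iii) give, again for small enough $\kappa$,

$$|\Delta-\hat\Delta|\le2\sum_{j\ge1}\sqrt{2v\kappa^j\,20^{j+1}t/\beta^2}\le\beta^2\sqrt{vt}.\tag{13}$$

**(v) Removing the perturbation.** We show that $D(\tau\|\epsilon)\le t/(1-4\beta)$. We may assume $D(\tau\|\epsilon)>t$. With $g=\epsilon-\tau$, (8) then gives $\sqrt{vt}\le g$.

Put $\tau_1=\tau+\hat\Delta$, $\epsilon_1=\epsilon+\Delta$ and $g_1=\epsilon_1-\tau_1$. By (13), $|g_1-g|\le\beta^2g$. Thus $\hat Q_0\le\tau_1<\epsilon_1\le Q_0$, and

$$D(\tau_1\|\epsilon_1)\le D(\hat Q_0\|Q_0)\le t.$$

Taylor's formula gives

$$D(\tau\|\epsilon)=g^2\int_0^1\frac{1-s}{u_s(1-u_s)}\,ds,\qquad u_s=\epsilon-sg.$$

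The same formula holds for $D(\tau_1\|\epsilon_1)$, with $g_1$ and $u_s'=\epsilon_1-sg_1$. The integrand is non-increasing in $s$, so $[0,1-\beta]$ carries at least a fraction $1-\beta$ of the integral. On this interval $u_s\ge\beta\epsilon$, and therefore

$$u_s'\le u_s+2\beta^2\epsilon\le(1+2\beta)u_s,\qquad1-u_s'\le(1+\beta^2)(1-u_s).$$

It follows that

$$t\ge\frac{(1-\beta^2)^2(1-\beta)}{(1+2\beta)(1+\beta^2)}\,D(\tau\|\epsilon)\ge(1-4\beta)D(\tau\|\epsilon).$$

Finally, some training example has scaled margin at least $\theta$, so $\theta^2\le\Phi(1)^2=2/\lambda$. Hence $N\ge\theta^{-2}\ge\lambda/2$. For large $C$, this implies $N\le(1+7\beta)^2/\theta^2$ and $\ln(24N^2\lambda^2/\beta)\le\beta N\Gamma(f)$. We conclude that

$$nD(\tau\|\epsilon)\le\frac{(1+\beta)(1+7\beta)^2}{(1-\beta)(1-4\beta)}\Big(\frac{\Gamma(f)}{\theta^2}+\ln\frac1\delta\Big),$$

which gives (4) for small $\beta$. □

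## B. PROOF OF THEOREM 2

PROOF. Choose $\beta$ small in terms of $\eta$, and then $C'$ large in terms of both. Constants in $O(\cdot)$ depend only on $\eta$, and $C_\beta$ denotes constants depending only on $\beta$ and $\eta$. Put

$$\ell=\Big\lfloor\frac{(1-\eta/4)\ln H}{d(p,q)}\Big\rfloor,\qquad B=\Big\lceil\frac\ell{1-3\beta}\Big\rceil,\qquad k=\lfloor\beta/q\rfloor.$$

Since $(p-q)^2\le d(p,q)\le(p-q)/2$, we have

$$\frac{\ln H}{p-q}\le\ell\le\frac{\ln H}{(p-q)^2}.\tag{14}$$

Let $\epsilon'=\epsilon B/\ell$, $\tau'=\tau B/\ell$ and $r=\lfloor1/\epsilon'\rfloor$. Then $B/\ell=1+O(\beta)$ and $\epsilon'\le1-\eta/2$. A change of variable in (7) gives

$$D(\tau'\|\epsilon')\le(1+O(\beta))D(\tau\|\epsilon).\tag{15}$$

**(i) The distribution.** Instances are uniform on $B$ disjoint copies of $[0,1)^k$, called *blocks*. The correct label is always 1.

In each block, cut each coordinate into $r$ intervals of length $\epsilon'$ and one remainder. A *cell* consists of the points of a block whose $j$th coordinate lies in a given piece. It is *full* if that piece is one of the $r$ intervals. Every point lies in exactly $k$ cells, and every full cell has probability $\epsilon/\ell$.

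A *selection* is a set of $\ell$ full cells from distinct blocks. Its union has probability $\epsilon$. Put $\mu=n/B$, and call a cell *light* if it contains at most $s=\tau'\mu=\tau n/\ell$ training examples.

**(ii) A binomial estimate.** Let $m=\lfloor\mu+\sqrt{\mu/\beta}\rfloor$ and $\omega=\Pr[\mathrm{Bin}(m,\epsilon')\le s]$. We claim that

$$\ln(1/\omega)\le(1+O(\beta))\,\mu D(\tau'\|\epsilon')+C_\beta.\tag{16}$$

If $\mu<\beta^{-3}$, this follows from $\omega\ge(\eta/2)^m$. Otherwise $m\le(1+\beta)\mu$. Let

$$t=\max\{0,\ \tau'-2\sqrt{\tau'/(\beta\mu)}\}.$$

Either $t=0$ or $mt\le s-\sqrt{s/\beta}$, so Chebyshev's inequality gives $\Pr[\mathrm{Bin}(m,t)\le s]\ge1-\beta$. By the data processing inequality,

$$(1-\beta)\ln(1/\omega)\le mD(t\|\epsilon')+\ln2.$$

This proves (16) if $\tau'=0$. If $\tau'>0$, then (7) gives

$$D(t\|\epsilon')=D(\tau'\|\epsilon')+D(t\|\tau')+(\tau'-t)\int_{\tau'}^{\epsilon'}\frac{du}{u(1-u)}.$$

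The second term is at most $C_\beta/\mu$ by (8). The integral is at most $(2/\eta)\ln(\epsilon'/\tau')$, and

$$D(\tau'\|\epsilon')\ge d(\tau',\epsilon')\ge\tfrac12\tau'\ln^2(\epsilon'/\tau').$$

So the third term is at most

$$\frac4\eta\sqrt{\frac{2D(\tau'\|\epsilon')}{\beta\mu}}\le\beta D(\tau'\|\epsilon')+\frac{C_\beta}\mu.$$

This proves (16).

**(iii) A selection of light cells exists with probability at least $2\delta$.** By Chebyshev's inequality, a block receives more than $m$ examples with probability at most $\beta$. By Markov's inequality, with probability at least $1/2$ there are at least $(1-2\beta)B$ blocks with at most $m$ examples. Condition on any such block counts.

The blocks are now independent, as are the coordinates within a block. For one coordinate, the cell counts are multinomial and hence negatively associated [9]. In particular, the probability that all $r$ full cells have count above $s$ is at most the product of the individual probabilities. Thus a block with at most $m$ examples has a light full cell with probability at least $1-e^{-kr\omega}$.

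Suppose first that $kr\omega\ge\ln(1/\beta)$. The number of blocks with a light full cell then dominates a binomial variable of mean at least $(1-3\beta)B\ge\ell$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ [10]. So a light selection exists with conditional probability at least $1/2\ge4\delta$.

Otherwise $1-e^{-kr\omega}\ge\beta kr\omega$, and a light selection exists with conditional probability at least $(\beta kr\omega)^\ell$. Let $W=\ln H\,\ln(1/(p\epsilon))/d(p,q)$. By (15), (16) and (6),

$$\begin{aligned}\ell\ln(\beta kr\omega)&\ge\ell\Big(\ln\frac1{p\epsilon}-C_\beta\Big)-(1+O(\beta))\,nD(\tau\|\epsilon)\\&\ge(1-\eta/3)W-(1-\eta/2)\big(W+\ln(1/\delta)\big)\ \ge\ \ln(4\delta).\end{aligned}$$

The last line uses that $\ln(1/p)$ and $W$ are large when $C'$ is large. In both cases the unconditional probability is at least $2\delta$.

**(iv) The base classifiers.** Besides label 1, use one *rival* label for each of the $k$ coordinates and $\lceil2/q\rceil$ *filler* labels. This takes at most $3/q$ labels.

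Put $\xi=\beta(p-q)$. For $0\le u\le2q$ we have $(1-p-\xi)(1-u)^{k-1}\ge1-3\beta$. By continuity there is $\tilde q\in(0,2q]$ such that

$$\tilde qZ=q-\xi,\qquad\text{where }Z=(1-p-\xi)(1-\tilde q)^{k-1}.$$

Let $\tilde p$ be the least multiple of $1/\ell$ with $\tilde pZ\ge p+3\xi$. By (14), $\tilde pZ\le p+4\xi$. Using (7) and the homogeneity of $d$,

$$D(\tilde p\|\tilde q)\le\frac{d(p+4\xi,q-\xi)}{(1-\tilde p)Z}\le(1+O(\beta))\,d(p,q).$$

The last step follows from $d(a,b)=(a-b)^2\int_0^1\frac{1-u}{b+u(a-b)}\,du$. Hence $\ell D(\tilde p\|\tilde q)\le(1-\eta/5)\ln H$.

Generate a random classifier $h$ by independent choices. Mark each cell with probability $\tilde q$, and pick one filler label uniformly. With probability $p+\xi$, let $h$ be the constant 1. Otherwise, if exactly one of the $k$ cells containing $x$ is marked, let $h(x)$ be the rival label of that cell's coordinate. At all other points, output the filler label. Let $\mathcal H$ consist of $H$ independent classifiers of this kind.

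**(v) Realizing a selection.** Fix a selection $J$. Say that $h$ *matches* if exactly $\tilde p\ell$ cells of $J$ are marked. By the method of types [3, Chapter 11], this has probability at least

$$\frac{e^{-\ell D(\tilde p\|\tilde q)}}{\ell+1}\ge\frac{H^{-1+\eta/5}}{\ell+1}.$$

Given a match, each cell of $J$ is marked with probability $\tilde p$, and all other choices keep their independent laws. Every point lies in at most one cell of $J$. The conditional law of $h(x)$ therefore has these properties:

- label 1 has probability $p+\xi$;
- outside the union of $J$, each wrong label has probability at most $q-\xi$;
- inside the union of $J$, one rival label has probability $\tilde pZ\ge p+3\xi$.

Points in the same cells behave identically, so there are at most $B(r+1)^k$ kinds of points. Set

$$R=\big\lceil\xi^{-2}\ln\big(48B(r+1)^k/q\big)\big\rceil.$$

By (14) and the assumption on $H$,

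$$\ln\big(2R(\ell+1)\big)\le C_\beta+O\Big(\ln\frac{\ln(e/\epsilon)}{p-q}+\ln\ln H\Big)\le\frac\eta5\ln H.$$

The expected number of matching classifiers is thus at least $2R$. By Chebyshev's inequality, at least $R$ match with probability at least $7/8$.

Let $f$ be the unweighted vote of the first $R$ matching classifiers. By Hoeffding's inequality and a union bound, with probability at least $7/8$ every vote of $f$ differs from its conditional mean by less than $\xi$. In that case $f$ has negative margin on the union of $J$. Elsewhere, the correct vote exceeds $p$ and every wrong vote is below $q$.

Now draw $\mathcal S$ and $\mathcal H$ independently, and let $J$ be the first light selection in a fixed order, if one exists. Its union contains at most $\tau n$ training examples. The required $f$ therefore exists with probability at least $\frac34\cdot2\delta>\delta$. By averaging, the same is true for some fixed $\mathcal H$. □

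## C. PROOF OF THEOREM 3

PROOF. We may assume $\eta\le\min\{1/2,1-\epsilon\}$. Since $\epsilon$ is fixed and $\lambda\to\infty$, the condition on $\lambda$ in Theorem 1 eventually holds. With the uniform prior, that theorem shows that every $n>(1+\eta)n^*$ is sufficient.

For the converse, take $q=\max\{3/K,\theta\}$. Then $q\to0$ and $\lambda=o(\ln(1/q))$. By (3), uniformly on $[q,2q]$,

$$\Phi'(u)=\frac{1+o(1)}{\sqrt{2u\ln(1/q)}}.$$

Since $\theta\le q$, the equation $\Phi(p)-\Phi(q)=\theta$ has a solution with

$$p-q=(1+o(1))\,\theta\sqrt{2q\ln(1/q)}=o(q).$$

Consequently,

$$d(p,q)=(1+o(1))\frac{(p-q)^2}{2q}=(1+o(1))\,\theta^2\ln\frac1p.$$

Eventually $p-q\ge\theta^{3/2}$, so $\ln(1/(p-q))=o(\ln H)$. Thus the hypotheses of Theorem 2, with $\eta/2$ in place of $\eta$, eventually hold for every $n\le(1-\eta)n^*$, uniformly in $\tau$ and $\delta$.

The classifier supplied by that theorem has error at least $\epsilon$. Its scaled margin is at least $\Phi(p)-\Phi(q)=\theta$ on all but at most $\tau n$ training examples. It exists with probability greater than $\delta$, so $n$ is not sufficient. □
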